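# Gaussianizing group means: The sharp variance cost of normal-theory ANOVA for geometrically mixing time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homogeneity tests, simultaneous intervals and tests after grouping are all exact when the estimated means are Gaussian with a known covariance matrix. We ask how much efficiency must be given up to produce such estimates from time series. The number of groups is fixed, and the errors are stationary and geometrically mixing, with moments of all orders and a nonsingular long-run variance $\Omega$. For every $k>1/3$ we construct a randomized estimator that is Gaussian conditionally on its reported covariance, up to an error $o(n^{-k})$ in total variation. The reported covariance exceeds $\Omega$ by at most $(A\log n/n)^{1/3}I$ with probability tending to one. Here $A$ can be taken arbitrarily close to $(3k-1)\|\Gamma\|^2/2$, where $\Gamma$ is the long-run third cumulant tensor. No smaller constant is possible, locally uniformly, at any finite moving average with exponential moments and $\Gamma\ne0$. As an application, the post hoc grouping of ANOVATS can be calibrated with an error of any prescribed polynomial order.

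**Keywords:** clustering, comparison of experiments, homogeneity test, selective inference, time series analysis.

## 1. Introduction

Ecosystem surveys record one time series for each of several areas. Analysts ask whether the area means differ and, if so, how the areas should be grouped. Normal theory answers such questions exactly, even for hypotheses suggested by the data. Survey series, however, are skewed and dependent, both over time and between areas.

Goto et al. (2023) tested homogeneity in this setting with an estimated spectral density. To reduce the resulting size distortion, Goto et al. (2025) introduced the subsampling test ANOVATS, followed by a procedure that repeatedly splits the areas at the largest gap between sample means. They proved that the size of the global test converges to the nominal level. They gave no rate, and their later tests do not account for the selection of the groups.

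More accurate methods usually treat one statistic at a time. Second-order theory for the block bootstrap and Edgeworth expansions for studentized statistics rest on Cramér-type conditions (Götze and Künsch, 1996; Lahiri, 2010). Härdle, Horowitz and Kreiss (2003) describe how this theory lags behind the independent case, where bootstrap iteration gives any polynomial accuracy (Hall and Martin, 1988). Jansson (2004) and Lazarus, Lewis and Stock (2021) studied the size and power of particular families of robust tests. Recent work includes Berry–Esseen bounds for studentized dependent sums (arXiv:2612.09246) and finite-sample valid, asymptotically efficient inference on a mean (Ramdas and Martinez-Taboada, 2026; Zhu and Duchi, 2026).

Another approach, going back to Le Cam (1964), is to transform the data into a Gaussian experiment once, so that all Gaussian procedures become available together. Explicit transformations are known for specified families of distributions (Carter, 2002; Lou, Bresler and Pananjady, 2024). With an unknown error law there is a further obstacle. The covariance must be estimated, and skewness correlates its estimate with the sample mean. Indeed, independence of the sample mean and variance characterizes the normal law (Lukacs, 1942).

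We determine the cost of removing this obstacle under geometric mixing and moments of all orders. Accuracy $n^{-k}$, with $k>1/3$, can be obtained with a variance increase of, to first order,

$$
\left\{\frac{(3k-1)\|\Gamma\|^2}{2}\,\frac{\log n}{n}\right\}^{1/3}.
$$

Near skewed moving averages with exponential moments, neither the rate nor the constant can be improved. No Cramér condition is needed, so count data are covered. To our knowledge, the result is new even for independent scalar observations.

Several ingredients are borrowed. Adding noise to make two statistics independent is the idea of randomized selection and data fission (Tian and Taylor, 2018; Rasines and Young, 2023; Leiner et al., 2025). Our exponential identity is related to the product used by McLeish (1974), and we analyze it with the Mayer expansion. The lower bound follows the differential inequality method of Hodges and Lehmann (1951).

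Section 2 gives the model, the two main theorems, the post hoc application and the construction. Section 3 evaluates the cost in an example, and Section 4 concludes. The proofs are in the Appendix.

## 2. Statistical methodology

### 2.1. Model and main results

Let $z_{it}=\theta_i+e_{it}\in\mathbb R^p$ be observed in area $i=1,\dots,a$. Stacking the areas gives

$$X_t=\theta+e_t\in\mathbb R^d,\qquad t=1,\dots,n,$$

where $d=ap$ is fixed. The law $P$ of the centered, strictly stationary process $\{e_t\}$ is an unknown member of a class $\mathcal P$.

**Assumption 2.1.** With constants common to all $P\in\mathcal P$:

1. The strong mixing coefficients satisfy $\alpha(l)\le C_\alpha\rho^l$ for some $\rho<1$.
2. $\sup_P \mathrm E|e_0|^r<\infty$ for every $r$.
3. $\Omega:=\sum_{l\in\mathbb Z}\mathrm E\,e_0e_l^\top\succeq\omega I$ for some $\omega>0$.

The first two conditions are those of Goto et al. (2025). The long-run third cumulant is the symmetric trilinear form

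$$\Gamma(u,v,w)=\sum_{l,l'\in\mathbb Z}\mathrm E\,(u\cdot e_0)(v\cdot e_l)(w\cdot e_{l'}).$$

We write $\Gamma(u)$ for the matrix $\Gamma(u,\cdot,\cdot)$ and put $\|\Gamma\|=\max_{|u|=1}\Gamma(u,u,u)$.

A *summary* consists of an estimator $\tilde\theta$ and a positive semidefinite matrix $\tilde\Sigma$, computed from the data and independent random numbers. Its *normality error* is the total variation distance

$$
\delta_n=d_{\rm TV}\Big\{\mathcal L\big(\sqrt n(\tilde\theta-\theta),\tilde\Sigma\big),\ \mathcal L\big(\tilde\Sigma^{1/2}\mathcal Z,\tilde\Sigma\big)\Big\},
$$

where $\mathcal Z\sim N(0,I)$ is independent of $\tilde\Sigma$. Suppose that a probability statement holds in the model $\tilde\theta\sim N(\theta,\Sigma/n)$ for every known $\Sigma$. Then it holds for the summary with an error of at most $\delta_n$.

**Remark 2.1.** For independent data with $\Gamma\neq0$, the sample mean and sample covariance are asymptotically correlated. Their normality error therefore does not tend to zero.

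**Theorem 2.1.** *Suppose Assumption 2.1, and let $k>1/3$ and $\tau>0$. There is a summary, depending only on $\mathcal P$, $k$ and $\tau$, with the following properties uniformly in $P\in\mathcal P$ and $\theta\in\mathbb R^d$:*

1. *$\delta_n=o(n^{-k})$.*
2. *$\sqrt n(\tilde\theta-n^{-1}\sum_tX_t)\to0$ in probability.*
3. *With probability tending to one,*

$$
\tilde\Sigma\preceq\Omega+\left[\left\{\frac{3k-1}{2}\|\Gamma\|^2+\tau\right\}\frac{\log n}{n}\right]^{1/3}I .
$$

For the converse, let $X_t=\sum_{l=0}^{l_0}\Psi_lV_{t-l}$, where the $V_t$ are i.i.d. with a moment generating function finite near zero. Put $\Psi=\sum_l\Psi_l$. Suppose that $\gamma:=\|\Gamma\|>0$, and let the unit vector $u$ attain this norm. Let $\mathrm P_\lambda$ be the law obtained by tilting each innovation with a density proportional to $\exp(\lambda u^\top\Psi V)$. Write $\Omega_\lambda$ for its long-run variance.

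**Theorem 2.2.** *In this setting, let $A>0$ and $\tau>0$. For all large $n$, every summary satisfying*

$$\mathrm P_\lambda\big\{\tilde\Sigma\preceq\Omega_\lambda+(A\log n/n)^{1/3}I\big\}\ge\tfrac12\qquad\text{for all }|\lambda|\le n^{-1/4}$$

*has*

$$\sup_{|\lambda|\le n^{-1/4}}\delta_n\ \ge\ n^{-\frac13-\frac{2A}{3\gamma^2}-\tau}.$$

Thus $\delta_n=O(n^{-k})$ forces $A\ge(3k-1)\gamma^2/2$, which is the constant in Theorem 2.1. This holds even when $\lambda$ is the only unknown parameter.

**Corollary 2.1.** *Suppose that $\mathcal P$ satisfies Assumption 2.1 and contains the error laws of one such family for all small $|\lambda|$. Let $\varepsilon_n>0$. The following are equivalent:*

1. *Some summary satisfies, uniformly in $(P,\theta)$, both $\delta_n=O(n^{-k})$ for every $k$ and $\mathrm P(\tilde\Sigma\preceq\Omega+\varepsilon_nI)\to1$.*
2. *$n\varepsilon_n^3/\log n\to\infty$.*

### 2.2. Post hoc procedures

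Let $p=1$. Split the areas at the largest gap between the ordered entries of $\tilde\theta$, and repeat within each part until only singletons remain. Denote the resulting tree of groups by $\mathcal T(\tilde\theta)$. A group is *homogeneous* if its true means are all equal.

For a group $C$ with $|C|\ge2$, let the rows of $B_C$ be an orthonormal basis of the contrasts within $C$. Then $D=\sqrt nB_C\tilde\theta$ gives the ANOVATS sum of squares $|D|^2$. Holding the summary fixed, draw $D^*\sim N(0,B_C\tilde\Sigma B_C^\top)$ and set

$$
\theta^*=\tilde\theta+n^{-1/2}\tilde\Sigma B_C^\top(B_C\tilde\Sigma B_C^\top)^{-1}(D^*-D),
$$

$$
p_C=\mathrm P^*\big\{|D^*|\ge|D|\ \big|\ \mathcal T(\theta^*)=\mathcal T(\tilde\theta)\big\}.
$$

Put $p_C=1$ where this is undefined. This is the usual Gaussian selective $p$-value (Fithian, Sun and Taylor, 2014; see also Gao, Bien and Witten, 2024). The levels in part 3 below are those of Meinshausen (2008).

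**Corollary 2.2.** *Suppose Assumption 2.1 and use the summary of Theorem 2.1. The following hold uniformly in $(P,\theta)$ and in the level $\varphi\in(0,1)$.*

1. *If all means are equal and $C$ contains all areas, then $|D|$ exceeds the upper $\varphi$-quantile of $|D^*|$ with probability $\varphi+o(n^{-k})$.*
2. *For each tree $\mathfrak t$ of positive probability and each homogeneous $C\in\mathfrak t$ with $|C|\ge2$,*
$$\big|\mathrm P(p_C\le\varphi\mid\mathcal T=\mathfrak t)-\varphi\big|\le o(n^{-k})/\mathrm P(\mathcal T=\mathfrak t).$$
3. *Start at the root and split a group only when $p_C\le\varphi|C|/a$. The probability of splitting any homogeneous group of the tree is at most $\varphi+o(n^{-k})$.*

No separation between the means is assumed. Part 2 remains informative for groupings whose probability is as small as $n^{-k}$.

### 2.3. Analyzing procedure

Put $m=\lceil\log^2n\rceil$ and $L=\lfloor\sqrt n\rfloor$. The constants $\beta$, $B$, $K$ and the smooth cutoff functions $\vartheta$, $\chi$ used below do not depend on $n$. They are specified in Section A.1.

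**Step 1: Pilot estimate.** Use the first $L$ observations to select, from a finite list, a pair $(\Omega_0,\Gamma_0)$ close to $(\Omega,\Gamma)$. Set $A=(3k-1)\|\Gamma_0\|^2/2+\tau/3$.

**Step 2: Blocks.** In $[L+3m,\,n-2m]$, place as many blocks of length $L$ as possible, separated by gaps of length $5m$. Let $N$ be their number, and put

$$n'=NL=n-O(m\sqrt n),\qquad\varepsilon=(A\log n/n')^{1/3},\qquad c=(A\log n)^{-1/2}.$$

With $\operatorname{sym}$ denoting the symmetric part of a matrix, define

$$
Q_t=\operatorname{sym}\Big\{(X_t-X_{t+2m})\sum_{|l|\le m}(X_{t+l}-X_{t-2m})^\top\Big\},
\qquad
Z_t=\big(\Omega_0^{-1}X_t,\ Q_t-\Gamma_0(\Omega_0^{-1}X_t)\big).
$$

The vector $Z_t$ lies in the Euclidean space $\mathbb V=\mathbb R^d\times\mathrm{Sym}(d)$.

**Step 3: Correction polynomial.** In block $b$, let $(T_1,\dots,T_{2K})$ be uniform on the tuples whose pairwise distances exceed $5m$. Put

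$$w(t_1,\dots,t_r)=L^r\,\mathrm P(T_1=t_1,\dots,T_r=t_r).$$

Let $\bar X,\bar Q,\bar Z$ be the averages over all blocks with weights $w(t)/n'$. For $(s,\zeta)\in\mathbb R^d\times\mathbb V$, define

$$
\ell_t=\frac{s\cdot X_t}{\sqrt{n'\varepsilon}}+\frac{\zeta\cdot Z_t}{n'\varepsilon},\qquad
U_b=1+\sum_{r=1}^{2K}\frac1{r!}\sum_{t_1,\dots,t_r\in\text{block }b}w(t_1,\dots,t_r)\,\ell_{t_1}\cdots\ell_{t_r}.
$$

Let $C_b$ be the Taylor polynomial of degree $2K$ of $\log U_b$, and put

$$R(s,\zeta)=\sum_{b=1}^N(C_b-\text{linear part of }C_b)+\frac{s^\top\bar Qs}{2\varepsilon}.$$

Write the bilinear part of $R$ as $-c\,\zeta\cdot\hat\Lambda s$. Let $\Pi$ be the Taylor polynomial of degree $2K$ of $e^R$.

**Step 4: Noise.** For $\xi=(y,v)\in\mathbb V$, set

$$
H(\xi)=I+\Gamma_0(y)+v,\qquad
J(\xi)=A\Big\{\frac{1-\beta}2|y|^2+\frac{\vartheta(y)}6\Gamma_0(y,y,y)\Big\}+\frac B2|v|^2 .
$$

Let $q$ be the density proportional to $n^{-J(\xi)}$, and put $\mu(\xi)=-c(\log n)\hat\Lambda^\top\nabla J(\xi)$. For multi-indices $|\mathbf j|\le K$, define

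$$
M(s,\xi)=e^{-s\cdot\mu(\xi)+s^\top H(\xi)s/2}\,\frac{\Pi(s,-\partial_\xi)q(\xi)}{q(\xi)},\qquad
f_{\mathbf j}(\xi)=\partial_s^{\mathbf j}\big\{M(s,\xi)-e^{\beta|s|^2/2}\big\}\Big|_{s=0}.
$$

Fix smooth functions $h_{\mathbf j}$, supported in the unit ball of $\mathbb R^d$, with $\int\nu^{\mathbf i}h_{\mathbf j}(\nu)\,d\nu=\mathbb I\{\mathbf i=\mathbf j\}$ for $|\mathbf i|,|\mathbf j|\le K$. Write $\phi_\Sigma$ for the $N(0,\Sigma)$ density. Draw $(\nu,\xi)$ from the density proportional to

$$
\kappa(\nu,\xi)=q(\xi)\Big\{\phi_{\beta I}+\chi(\xi)\sum_{|\mathbf j|\le K}f_{\mathbf j}(\xi)h_{\mathbf j}\Big\}\big(\nu-\mu(\xi)\big).
$$

**Step 5: Output.** Report

$$\tilde\theta=\bar X+\sqrt{\varepsilon/n'}\,\nu,\qquad\tilde\Sigma=\frac n{n'}\{\bar Q+\varepsilon H(\xi)\}.$$

If $\kappa$ is not proportional to a density, or $\tilde\Sigma$ is not positive definite, report $(\bar X,I)$ instead.

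**Remark 2.2.** The cubic form of $J$ explains the constant. Removing the dependence between mean and covariance uses up variance in proportion to the Hessian of $J$, and the variance available is $I+\Gamma(y)$. Because $\Gamma$ is symmetric, this matrix is itself the Hessian of $|y|^2/2+\Gamma(y,y,y)/6$. The well of that potential around the origin has depth $2/(3\|\Gamma\|^2)$.

## 3. Demonstration example

Consider independent areas with $e_{it}=V_{it}+0.5V_{i,t-1}$, as in the example of Goto et al. (2025). Let the innovations have variance one, third moment $m_3\ne0$ and exponential moments. Then $\Omega=1.5^2I$ and $\|\Gamma\|=1.5^3|m_3|$.

By Theorems 2.1 and 2.2, the optimal relative increase in variance for accuracy $n^{-k}$ has leading term

$$\{(3k-1)m_3^2\log n/(2n)\}^{1/3}.$$

It does not depend on the number of areas. For centered exponential innovations and $k=1$, it corresponds to discarding about $(4n^2\log n)^{1/3}$ of the $n$ time points.

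## 4. Conclusion

Under Assumption 2.1, one randomized summary makes all normal-theory inference on the area means accurate to any prescribed polynomial order. The cost is of order $(\log n/n)^{1/3}$ in variance. Its constant is determined by the long-run skewness and is optimal at skewed moving averages with exponential moments.

These results are asymptotic, and we make no claim about the performance of the construction for a few dozen observations. The lower bound concerns summaries that serve every procedure at once. A single prespecified test may be calibrated at a lower cost.

## Appendix A. Proofs

### A.1. Notation and constants

All bounds are uniform over the laws considered. We write $O(n^{-\infty})$ for a quantity smaller than every power of $n$, and $O^*$ for a bound that hides a power of $\log n$.

The notation $Y\prec x_n$ means that $\|Y\|_r=O(n^\eta x_n)$ for all $r$ and all $\eta>0$. In that case $\mathrm P(|Y|>n^\eta x_n)=O(n^{-\infty})$. Such bounds can be added and multiplied. A bound on a polynomial in $(s,\zeta)$ refers to its coefficients.

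We use Davydov's (1968) inequality

$$|\mathrm{Cov}(Y,Y')|\le C\alpha(l)^{1/2}\|Y\|_4\|Y'\|_4$$

for functions of the past and the future at distance $l$. It implies that the cumulants of $\{e_t\}$ of orders two to four decay geometrically in the diameter of their time indices. Note that $\alpha(m)=O(n^{-\infty})$.

Until the end of Section A.3, the pair $(\Omega_0,\Gamma_0)$ is fixed and nonrandom. Choose $\gamma>\|\Gamma_0\|$ with $A>(3k-1)\gamma^2/2$. The function

$$g_\beta(r)=(1-\beta)r^2/2-\gamma r^3/6$$

increases on $[0,r_0]$, where $r_0=2(1-\beta)/\gamma$, to the value $2(1-\beta)^3/(3\gamma^2)$. We choose the constants in the following order.

1. Take $\beta\in(0,1)$ and $0<r_2<r_1<r_0$ such that $k':=\frac13+Ag_\beta(r_2)>k$.
2. Take $\eta\in(0,1/500)$ with $(d+6)\eta<k'-k$, and an integer $K\ge7(k'+2)$.
3. Take $r_3>0$ small, as required in Lemma A.5, and put $B=2k'/r_3^2$.

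Both cutoffs take values in $[0,1]$. Let $\vartheta=1$ for $|y|\le r_1$ and $\vartheta=0$ for $|y|\ge r_0$. Let $\chi=1$ on $\{|y|\le r_2,\,|v|\le r_3\}$, with support in $\{|y|<r_1,\,|v|<2r_3\}$.

Then $J(\xi)$ lies between two positive multiples of $|\xi|^2$, and $J\ge k'-\frac13$ wherever $\chi<1$. Hence, for fixed $r$ and $\mathbf j$,

$$
\int(1-\chi)(1+|\xi|)^rq\,d\xi=O^*(n^{1/3-k'}),\qquad|\partial^{\mathbf j}q|/q=O^*\big((1+|\xi|)^{|\mathbf j|}\big).\tag{A.1}
$$

### A.2. Auxiliary lemmas

**Lemma A.1.** *Let $Y_t^{(1)},\dots,Y_t^{(r)}\prec1$ be centered functions of the errors within distance $Cm$ of $t$. For bounded nonrandom weights and an interval $\mathcal I\subset[1,n]$,*

$$\sum_{t_1,\dots,t_r\in\mathcal I}w_{t_1\dots t_r}Y^{(1)}_{t_1}\cdots Y^{(r)}_{t_r}\prec|\mathcal I|^{r/2}.$$

*Proof.* Expand the moment of order $2j$. If one of the $2jr$ indices is farther than $(2C+1)m$ from all the others, two applications of Davydov's inequality show that the term is $O(n^{-\infty})$. Otherwise the indices form at most $jr$ clusters. There are $O^*(|\mathcal I|^{jr})$ such terms, and each is $\prec1$ by Hölder's inequality. ∎

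Suppose that the same linear form $\ell$ is added to every $\ell_t$. By exchangeability of $(T_1,\dots,T_{2K})$, this multiplies $U_b$ by $e^{L\ell}$ up to degree $2K$. Only the linear part of $C_b$ changes. Since $Q_t$ is shift invariant, so are $R$, $\kappa$ and $\tilde\Sigma$.

We may therefore assume that $\theta=0$ and replace $Z_t$ by $Z_t-\mathrm EZ_t$ in $\ell_t$. Put

$$
S=\sqrt{n'}\bar X,\qquad\Delta=(\bar Z-\mathrm EZ_t)/\varepsilon,\qquad\Omega_n=\mathrm EQ_t,
$$

$$
\Lambda s=\big(\Omega_0^{-1}\Omega s,\ \Gamma(s)-\Gamma_0(\Omega_0^{-1}\Omega s)\big).
$$

The decay of the cumulants gives

$$\Omega_n=\Omega+O(n^{-\infty}),\qquad\sum_{|l|\le5m}\mathrm{Cov}(Z_0,s\cdot e_l)=\Lambda s+O(n^{-\infty}).\tag{A.2}$$

A subscript $ij$ denotes the part of a polynomial of degree $i$ in $s$ and $j$ in $\zeta$.

**Lemma A.2.**

*(a) For each block, $\mathrm EU_b=1+O(n^{-\infty})$ and*

$$U_{b,ij},\ C_{b,ij}\prec n^{-i/12-5j/12},\qquad C_{b,20}+\frac{s^\top\Omega_ns}{2N\varepsilon}\prec n^{-5/12}.$$

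*(b) There is a nonrandom cubic form $\bar R_{30}=O(c)$ such that*

$$\Delta\prec n^{-1/6},\quad R_{20}\prec n^{-1/6},\quad\hat\Lambda-\Lambda\prec n^{-1/2},\quad R_{30}-\bar R_{30}\prec n^{-1/4}.$$

*All other parts of $R$ have $i+2j\ge4$ and satisfy*

$$R_{ij}\prec n^{1-i/3-2j/3}+n^{-i/12-5j/12}\le2n^{-1/3}.$$

*Proof.* A coefficient of bidegree $(i,j)$ carries the factor $\sigma_{ij}=(n'\varepsilon)^{-i/2-j}\prec n^{-i/3-2j/3}$. Lemma A.1 gives $U_{b,ij}\prec L^{(i+j)/2}\sigma_{ij}$, which is the stated bound. It passes to $C_b$, whose parts are sums of products of parts of $U_b$ with the same total bidegree. The separation of the indices gives $\mathrm EU_b=1+O(n^{-\infty})$.

On separated tuples, $w=1+O(m/L)$. Replace $w$ by the indicator of separation, and call the resulting polynomials $U_b^\circ$ and $C_b^\circ$. The same argument gives

$$C_{b,ij}-C^\circ_{b,ij}\prec n^{-1/2}\,n^{-i/12-5j/12}.\tag{A.3}$$

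The Mayer expansion is an identity of formal power series (Friedli and Velenik, 2017, Chapter 5). It says that the part of $C_b^\circ$ of degree $r$ is

$$
\frac1{r!}\sum_{t_1,\dots,t_r}\ell_{t_1}\cdots\ell_{t_r}\sum_{\mathcal G}\prod_{\{i,j\}\in\mathcal G}\big(-\mathbb I\{|t_i-t_j|\le5m\}\big),
$$

where $\mathcal G$ runs over the connected graphs on $\{1,\dots,r\}$. The inner sum is bounded and vanishes when the indices have diameter greater than $5rm$.

Grouping by $t_1$, each coefficient of $C_{b,ij}^\circ$ is thus $\sigma_{ij}$ times a sum of $L$ local variables that are $\prec1$. By Lemma A.1, it deviates from its mean by $\prec n^{1/4}\sigma_{ij}$. Its sum over all blocks is $\prec n\sigma_{ij}$ and deviates from its mean by $\prec n^{1/2}\sigma_{ij}$.

It remains to compute three means. The quadratic part of $C_b^\circ$ is $-\frac12\sum_{|t-t'|\le5m}\ell_t\ell_{t'}$. By (A.2),

$$
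\mathrm EC_{b,20}^\circ=-\frac{s^\top\Omega_ns}{2N\varepsilon}+O^*(\sigma_{20}),\qquad
\sum_b\mathrm EC_{b,11}^\circ=-c\,\zeta\cdot\Lambda s+O^*(n^{-1/2}).
$$

Absolute summability of the third moments gives $\bar R_{30}:=\sum_b\mathrm EC^\circ_{b,30}=O(n\sigma_{30})=O(c)$. Finally, Lemma A.1 gives $\bar Q-\Omega_n\prec n^{-1/2}$ and $\Delta\prec n^{-1/6}$. Combining these facts with (A.3) proves the lemma. ∎

Let $G_b$ be the event that the $\prec$ bounds in (a) hold for block $b$ as inequalities with the factor $n^\eta$. Let $G$ be the event that every $G_b$ occurs and that the bounds in (b) hold in the same sense. Then $\mathrm P(G^c)=O(n^{-\infty})$.

**Lemma A.3.** *For $|u|,|\zeta|\le n^\eta$ and $s=\sqrt\varepsilon\,u$,*

$$
\mathrm E\Big[\mathbb I_G\,e^{\mathrm iu\cdot S+\mathrm i\zeta\cdot\Delta+u^\top(\bar Q-\Omega_n)u/2}\,\Pi(\mathrm is,\mathrm i\zeta)\Big]=e^{-u^\top\Omega_nu/2}+O(n^{1-K/7}).
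$$

*Proof.* Put

$$F_b=\mathbb I_{G_b}\exp\{C_b(\mathrm is,\mathrm i\zeta)-u^\top\Omega_nu/(2N)\}.$$

We have $|s|\le n^{-1/6+2\eta}$. On $G_b$, the parts of $U_b$ and $C_b$ of degree $r$, evaluated at $(\mathrm is,\mathrm i\zeta)$, are therefore $O(n^{-r/5})$. Hence $e^{C_b}=U_b+O(n^{-2K/5})$ there, and

$$\mathrm EF_b=e^{-u^\top\Omega_nu/(2N)}+O(n^{-2K/5}).$$

The linear part of the exponent of $F_b$ is imaginary. By Lemma A.2(a), the rest is $O(n^{-3/5})=o(1/N)$. Every product of distinct $F_b$ is thus bounded by 2 for large $n$.

The $F_b$ depend on stretches of errors at least $m$ apart. Repeated use of Davydov's inequality gives

$$\mathrm E\prod_bF_b=e^{-u^\top\Omega_nu/2}+O(n^{1-2K/5}).$$

Inserting $\mathbb I_G$ changes this by $O(n^{-\infty})$. On $G$, the product equals the integrand in the lemma with $e^R$ in place of $\Pi$. By Lemma A.2(b), the part of $R(\mathrm is,\mathrm i\zeta)$ of degree $r$ is $O(n^{-r/13})$. Hence $e^R-\Pi=O(n^{-2K/13})$ at that point. ∎

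**Lemma A.4.** *Let $Y$ be a polynomial of bounded degree in the coordinates of $e_1,\dots,e_n$, with coefficients bounded by a fixed power of $n$. Then $\mathrm E\,Ye^{\mathrm iu\cdot S}=O(n^{-\infty})$ uniformly for $n^\eta\le|u|\le n^{1/5}$.*

*Proof.* It suffices to treat a monomial. Put $l=\lceil c_0n/|u|^2\rceil$ for a small constant $c_0>0$. Within the span of the blocks, choose $m$ successive intervals of length $l$, separated and flanked by buffers of length $m$.

Set $w(t)=0$ outside the blocks. Since $l\ge c_0n^{3/5}$, we have $\sum(w(t)-1)^2=o(l)$ on each interval. Its contribution $Y'$ to $u\cdot S$ therefore has variance between $c_0\omega/2$ and $Cc_0$. Summability of the fourth cumulants gives $\mathrm E|Y'|^3\le Cc_0^{3/2}$. For small $c_0$, Taylor's formula yields

$$|\mathrm Ee^{\mathrm iY'}|\le1-c_0\omega/8.$$

The total contribution of the buffers to $u\cdot S$ is $\prec n^{-3/10}$. Replace its exponential by a Taylor polynomial of fixed degree. This makes an error of arbitrarily high polynomial order. It leaves polynomially many monomials of bounded degree, each multiplied by an exponential that involves no buffer.

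For each monomial, all but a bounded number of the $m$ intervals contain none of its indices, either inside or in their two buffers. Cut the time axis at the buffers of these intervals. By Davydov's inequality, the expectation factorizes up to $O(n^{-\infty})$. The resulting product is at most $C(1-c_0\omega/8)^{m-C}=O(n^{-\infty})$. ∎

**Lemma A.5.** *If $r_3$ is small and $(\Omega,\Gamma)$ lies in a sufficiently small neighborhood of $(\Omega_0,\Gamma_0)$, then the following hold on $G$ for large $n$.*

*(a) $0\le\kappa(\nu,\xi)\le2q(\xi)\phi_{\beta I}(\nu-\mu(\xi))$ and $\iint\kappa=1+o(n^{-k})$.*

*(b) For bounded $\xi$ and $|s|\le n^{-1/6+2\eta}$, the transform $\hat\kappa(s,\xi)=\int e^{\mathrm is\cdot\nu}\kappa(\nu,\xi)\,d\nu$ satisfies*

$$
\Big|\hat\kappa(s,\xi)-e^{-s^\top H(\xi)s/2}\,\Pi(\mathrm is,-\partial)q(\xi)\Big|\le n^{-1/3+5\eta}\{(1-\chi)q\}(\xi)+O(n^{-K/7}).
$$

*Proof.* On $G$ we have $R=-c\,\zeta\cdot\hat\Lambda s+\bar R_{30}+O(n^{-1/6+\eta})$. As a formal series in $s$, the operator $\exp(c\hat\Lambda s\cdot\partial)$ translates $\xi$ by $c\hat\Lambda s$. Truncation at total degree $2K$ does not affect its terms of degree at most $K$ in $s$.

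Let $\xi$ be bounded. By (A.1), the Taylor coefficients of $M(\cdot,\xi)$ up to order $K$ differ by $O(n^{-1/7})$ from those of

$$
\exp\Big[-s\cdot\mu+\tfrac12s^\top Hs+\bar R_{30}(s)-(\log n)\{J(\xi+c\hat\Lambda s)-J(\xi)\}\Big].
$$

The linear term in this exponent vanishes by the definition of $\mu$. Since $c^2\log n=1/A$, the terms of degree three or more have coefficients $O(c)$. The quadratic term is $s^\top\hat Vs/2$, where

$$\hat V=H(\xi)-A^{-1}\hat\Lambda^\top\nabla^2J(\xi)\hat\Lambda .$$

If $\hat\Lambda$ is the map $s\mapsto(s,0)$ and $\xi\in\operatorname{supp}\chi$, then

$$\hat V=I+\Gamma_0(y)+v-\{(1-\beta)I+\Gamma_0(y)\}=\beta I+v.$$

Moreover, $\Lambda$ tends to this map as $(\Omega,\Gamma)\to(\Omega_0,\Gamma_0)$. Choosing first $r_3$, then the neighborhood and then $n$, we can make all $f_{\mathbf j}$ as small as we wish on $\operatorname{supp}\chi$. In particular $|\sum f_{\mathbf j}h_{\mathbf j}|\le\phi_{\beta I}$ there, which gives the two inequalities in (a).

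By Lemma A.2(b), the part of $\Pi$ of degree at most one in $s$ is $1-c\,\zeta\cdot\hat\Lambda s+O(n^{-1/3+\eta})$. Consequently,

$$f_{\mathbf j}=O^*\big(n^{-1/3+\eta}(1+|\xi|)^{2K+1}\big)\qquad\text{for }|\mathbf j|\le1.\tag{A.4}$$

The function $f_{\mathbf 0}q=\{\Pi(0,-\partial)-1\}q$ integrates to zero. Thus $\iint\kappa=1-\int(1-\chi)f_{\mathbf 0}q$, which is $1+o(n^{-k})$ by (A.1) and (A.4).

For (b), note that $\hat h_{\mathbf j}(s)=(\mathrm is)^{\mathbf j}/\mathbf j!+O(|s|^{K+1})$ and

$$M(\mathrm is,\xi)=e^{-\beta|s|^2/2}+\sum_{|\mathbf j|\le K} f_{\mathbf j}\frac{(\mathrm is)^{\mathbf j}}{\mathbf j!}+O^*(|s|^{K+1}).$$

The difference in (b) is therefore at most

$$(1-\chi)q\,\Big|\sum f_{\mathbf j}(\mathrm is)^{\mathbf j}/\mathbf j!\Big|+O^*(|s|^{K+1}).$$

Apply (A.4) for $|\mathbf j|\le1$ and the bound $f_{\mathbf j}=O^*(1)$ for $|\mathbf j|\ge2$. ∎

### A.3. Proof of Theorem 2.1

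Let $(\Omega,\Gamma)$ lie in the neighborhood of Lemma A.5. Put $W=S+\sqrt\varepsilon\,\nu$ and $\xi'=\xi+\Delta$. By the definition of $Z_t$,

$$\varepsilon H(\xi'-\Delta)=\varepsilon H(\xi')-(\bar Q-\Omega_n).\tag{A.5}$$

With $\Sigma(\xi')=\Omega_n+\varepsilon H(\xi')$, the output is therefore

$$\sqrt n\,\tilde\theta=\sqrt{n/n'}\,W,\qquad\tilde\Sigma=(n/n')\,\Sigma(\xi').$$

We show that the law of $(W,\xi')$ is close to the density $p_0(w,\xi')=q(\xi')\phi_{\Sigma(\xi')}(w)$.

Fix $r_4$ so large that $q$ has mass $o(n^{-k})$ outside $|\xi'|\le r_4$, and restrict $p_0$ to this ball. There $\Sigma(\xi')\succeq\omega I/2$ for large $n$. By Lemma A.5(a), the law of $(W,\xi')$ dominates $1-o(n^{-k})$ times the measure with density

$$p(w,\xi')=\mathrm E\big[\mathbb I_G\,\varepsilon^{-d/2}\kappa\big((w-S)/\sqrt\varepsilon,\ \xi'-\Delta\big)\big].$$

With $s=\sqrt\varepsilon\,u$, its Fourier transform in $w$ is

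$$\hat p(u,\xi')=\mathrm E\big[\mathbb I_Ge^{\mathrm iu\cdot S}\hat\kappa(s,\xi'-\Delta)\big].$$

We compare $\hat p$ with $\hat p_0$ in three ranges.

*Low frequencies: $|u|\le n^\eta$.* Replace $\hat\kappa$ using Lemma A.5(b). By (A.5) and Fourier inversion for $q$, the resulting expectation is

$$
\frac{e^{-\varepsilon u^\top H(\xi')u/2}}{(2\pi)^{\dim\mathbb V}}\int\hat q(\zeta)e^{-\mathrm i\zeta\cdot\xi'}\,
\mathrm E\Big[\mathbb I_Ge^{\mathrm iu\cdot S+\mathrm i\zeta\cdot\Delta+u^\top(\bar Q-\Omega_n)u/2}\,\Pi(\mathrm is,\mathrm i\zeta)\Big]d\zeta .
$$

By (A.1), $\hat q(\zeta)=O^*((1+|\zeta|)^{-r})$ for every $r$. On $G$, the exponential and the coefficients of $\Pi$ are bounded. The range $|\zeta|>n^\eta$ thus contributes $O(n^{-\infty})$. Lemma A.3 applies to the remaining range and gives

$$
|\hat p-\hat p_0|(u,\xi')\le n^{-1/3+5\eta}\,\mathrm E\big[\{(1-\chi)q\}(\xi'-\Delta)\big]+O^*(n^{1-K/7}).\tag{A.6}
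$$

*Middle frequencies: $n^\eta<|u|\le n^{1/5}$.* Regard $\hat\kappa(s,\xi'-\Delta)$ as a smooth function of $\Delta$ and the coefficients of $R$. On bounded sets, its derivatives of any fixed order are $O^*(1)$ uniformly in $s$. Indeed, the powers of $s$ produced by differentiating $e^{\mathrm is\cdot\mu}$ are absorbed by the rapid decay of $\hat\phi_{\beta I}$ and $\hat h_{\mathbf j}$.

On $G$, the arguments are within $O(n^{-1/6+\eta})$ of the nonrandom point

$$\Delta=0,\qquad R=-c\,\zeta\cdot\Lambda s+\bar R_{30}.$$

A Taylor expansion of sufficiently high fixed order about this point has an error of any prescribed polynomial order. The Taylor polynomial is a polynomial in the errors of the kind covered by Lemma A.4. Removing $\mathbb I_G$ costs $O(n^{-\infty})$ by the Cauchy–Schwarz inequality. Hence $\hat p=O(n^{-\infty})$ in this range.

*High frequencies: $|u|>n^{1/5}$.* Here $|s|\ge n^{1/30}$, and $\hat\kappa=O^*(|s|^{-r})$ on $G$ for every $r$. The integral of $|\hat p|$ over this range is $O(n^{-\infty})$. The same holds for the integral of $|\hat p_0|$ over $|u|>n^\eta$.

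Now invert the transform, and integrate (A.6) over $\xi'$ using (A.1). This gives

$$
\int_{|\xi'|\le r_4}\int_{|w|\le\log n}|p-p_0|\,dw\,d\xi'=O^*\big(n^{(d+5)\eta-k'}\big)=o(n^{-k}).
$$

The mass of $p_0$ on this region is $1-o(n^{-k})$. The law of the output is therefore within $o(n^{-k})$ of a law under which $\sqrt n(\tilde\theta-\theta)$ is $N(0,\tilde\Sigma)$ given $\tilde\Sigma$. Replacing the marginal of $\tilde\Sigma$ in that law by the true one at most doubles the distance. Thus $\delta_n=o(n^{-k})$.

Lemma A.5(a) also gives $\xi=o_p(1)$ and $\nu=O_p(\sqrt{\log n})$. Since $n/n'-1=o(\varepsilon)$ and $\sum_{t\le n}(w(t)-1)^2=o(n)$, we obtain

$$\tilde\Sigma=\Omega+\varepsilon\{I+o_p(1)\},\qquad\sqrt n\Big(\tilde\theta-\frac1n\sum_tX_t\Big)=o_p(1).\tag{A.7}$$

It remains to specify Step 1. The closure of $\{(\Omega,\Gamma):P\in\mathcal P\}$ is compact. Around each of its points take a ball on which the preceding argument applies and on which $(3k-1)\|\Gamma\|^2/2$ varies by at most $\tau/3$. Finitely many of these balls still cover the set after their radii are divided by three.

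Estimate $(\Omega,\Gamma)$ from the first $L$ observations by summing centered sample moments over lags up to $m$. By Lemma A.1, the error is $\prec n^{-1/4}$. Select the first center whose distance from the estimate is at most two thirds of its radius, or an arbitrary center if there is none. Except with probability $O(n^{-\infty})$, the selected ball contains $(\Omega,\Gamma)$.

The pilot sample is at distance at least $m$ from all observations used later. For each center, the probability that it is selected and that its output lies in a given set thus factorizes up to $\alpha(m)$. A mixture of conditionally Gaussian laws is again conditionally Gaussian, so $\delta_n=o(n^{-k})$ still holds. Parts 2 and 3 follow from (A.7), because the selected $A$ is at most $(3k-1)\|\Gamma\|^2/2+2\tau/3$. ∎

### A.4. Proof of Theorem 2.2

Put $\varepsilon=(A\log n/n)^{1/3}$ and $a_0=2A/(3\gamma^2)$. Suppose that, along a subsequence,

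$$\delta:=\sup_{|\lambda|\le n^{-1/4}}\delta_n<n^{-1/3-a_0-\tau}.$$

Let $g$ be the cumulant generating function of $u^\top\Psi V_0$. Under $\mathrm P_\lambda$ we have $u\cdot\theta=g'(\lambda)$ and $u^\top\Omega_\lambda u=g''(\lambda)$. With $\sigma=g''(0)>0$,

$$g''(\lambda)=\sigma+\gamma\lambda+O(\lambda^2).$$

Define the event $\mathcal E=\{u^\top\tilde\Sigma u\le\sigma\}$ and its probability $\pi(\lambda)=\mathrm P_\lambda(\mathcal E)$. We consider only $|\lambda|\le4\varepsilon/\gamma$, and write $\lambda_\pm=\lambda\pm n^{-1/2}$.

*An information inequality.* The data are functions of $n+l_0$ innovations. Let $\mathcal L_\lambda$ be the likelihood ratio of these innovations with respect to $\mathrm P_0$. Then

$$\sqrt{\mathcal L_{\lambda_+}\mathcal L_{\lambda_-}}=\mathcal L_\lambda\exp\{-g''(\lambda)/2+O(1/n)\}.$$

For any positive function $Y$ of the summary, the Cauchy–Schwarz inequality gives

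$$
\pi(\lambda)^2e^{-g''(\lambda)+O(1/n)}\le\mathrm E_{\lambda_-}[\mathbb I_{\mathcal E}Y]\ \mathrm E_{\lambda_+}[\mathbb I_{\mathcal E}/Y].\tag{A.8}
$$

Write $\sqrt n\,g'(\lambda_\pm)=w_0\pm h$, so that $h=g''(\lambda)+O(1/n)$. Let $\bar W$ be $\sqrt n\,u\cdot\tilde\theta-w_0$, clipped to $[-(\log n)^{2/3},(\log n)^{2/3}]$. Take $Y=\exp(h\bar W/\sigma)$. Both $Y$ and $1/Y$ are at most $n^{o(1)}$.

A Gaussian variable $W$ with mean $-h$ and variance at most $\sigma$ satisfies $\mathrm Ee^{hW/\sigma}\le e^{-h^2/(2\sigma)}$. Clipping increases this expectation by at most $O(n^{-\infty})$. By the definition of $\delta_n$,

$$\mathrm E_{\lambda_-}[\mathbb I_{\mathcal E}Y]\le\pi(\lambda_-)\{e^{-h^2/(2\sigma)}+O(n^{-\infty})\}+n^{o(1)}\delta .$$

The same bound holds for $1/Y$ at $\lambda_+$.

Suppose now that $\pi(\lambda)\ge n^{-a_0-\tau/3}$. For every fixed $r$, the ratio $\mathcal L_\lambda/\mathcal L_{\lambda_\pm}$ is bounded in $L^r(\mathrm P_{\lambda_\pm})$. Hölder's inequality gives $\pi(\lambda)\le C_r\pi(\lambda_\pm)^{1-1/r}$. Taking $r$ large, we get $\pi(\lambda_\pm)\ge n^{-a_0-2\tau/3}$ for large $n$.

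It follows that $n^{o(1)}\delta/\pi(\lambda_\pm)=o(\varepsilon)$. Taking logarithms in (A.8),

$$
\log\frac{\pi(\lambda_+)\pi(\lambda_-)}{\pi(\lambda)^2}\ge\frac{g''(\lambda)^2}\sigma-g''(\lambda)-o(\varepsilon)=\gamma\lambda-o(\varepsilon).\tag{A.9}
$$

*Summation.* Put $F(x)=\log\pi(\varepsilon x/\gamma)/\log n$ on a grid of mesh $\gamma/(\varepsilon\sqrt n)$. Then $F\le0$. At every grid point of $[-2,3]$ where $F\ge-a_0-\tau/3$, inequality (A.9) says that the second difference quotient of $F$ is at least $Ax/\gamma^2-o(1)$, uniformly in $x$.

Compare $F$ with the cubic

$$F_0(x)=\frac A{6\gamma^2}(x+1)^2(x-2).$$

Its second difference quotient is exactly $Ax/\gamma^2$. It also satisfies

$$F_0(-1)=F_0'(-1)=0,\qquad\min_{[-1,3]}F_0=-a_0,\qquad F_0(3)>0.$$

Let $x_n=(\log n)^{-1/2}$. For $x\in[-1-2x_n,-1-x_n]$ we have $g''(\varepsilon x/\gamma)+\varepsilon\le\sigma$. The hypothesis of the theorem then gives $F\ge-\log2/\log n$ on this interval. Hence, at some grid step in it, both the value and the slope of $F-F_0$ are at least $-o(1)$.

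Sum the second differences twice, starting from that step. This gives $F\ge F_0-o(1)$ at the next grid point, uniformly, provided that $F\ge-a_0-\tau/3$ at all preceding points. Since $F_0\ge-a_0$, the proviso holds by induction up to $x=3$. Then $F>0$ near $x=3$, which is impossible. ∎

### A.5. Proofs of the corollaries

*Corollary 2.1.* Suppose that $n\varepsilon_n^3/\log n\to\infty$. The norm $\|\Gamma\|$ is bounded on $\mathcal P$. For each integer $k$, Theorem 2.1 therefore gives an $n_k$ beyond which its summary satisfies $\delta_n\le n^{-k}$ and $\mathrm P(\tilde\Sigma\preceq\Omega+\varepsilon_nI)\ge1-1/k$. Take the $n_k$ increasing, and use the $k$th summary for $n_k\le n<n_{k+1}$.

Conversely, if $n\varepsilon_n^3/\log n\le A$ along a subsequence, Theorem 2.2 bounds the worst-case $\delta_n$ from below by a fixed power of $n$ along that subsequence. ∎

*Corollary 2.2.* First suppose that $\delta_n=0$, and condition on $\tilde\Sigma$. Part 1 is then immediate. For a fixed homogeneous group $C$, the vector $D$ has the law of $D^*$. It is independent of

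$$\tilde\theta-n^{-1/2}\tilde\Sigma B_C^\top(B_C\tilde\Sigma B_C^\top)^{-1}D.$$

Conditionally on this residual and on $\mathcal T=\mathfrak t$, the value $p_C$ is therefore uniform.

Given the tree, its maximal homogeneous groups are fixed and disjoint. No homogeneous group can be split unless one of them is. Their levels sum to at most $\varphi$, which proves part 3 in the Gaussian model.

For the actual summary, the expectation of any function whose range has length at most one changes by at most $\delta_n$. Apply this to the indicators in parts 1 and 3, and to $\mathbb I\{\mathcal T=\mathfrak t\}(\mathbb I\{p_C\le\varphi\}-\varphi)$ in part 2. ∎
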